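# On the Smallest Attainable Bias in Estimating the Causal Effect of Audits from Gaussian Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Adamo identified the causal effect of tax audits in a Gaussian linear Structural Equation Model (SEM) with one unobserved confounder, two groups of proxies and a recorded selection variable, and proposed an asymptotically unbiased estimator. We determine how fast the bias can vanish. Suppose that only $n$ audited taxpayers are observed and that all covariances are unknown. Consider estimators whose variance grows subexponentially in $n$, locally uniformly in the covariance matrix and however weak the proxies are. On the models where the partial multiple correlation between the two groups is at least $\rho_0$, the best locally uniform bias is $e^{-n\Lambda+o(n)}$, where

$$\Lambda=\int_0^b\arctan t\,dt,\qquad \int_0^b\frac{\arctan t}{t}\,dt=\frac\pi2\operatorname{artanh}\rho_0 .$$

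The lower bound holds even if the signs of the proxy correlations are known. For given $\rho_0$, it is attained without knowing them, by an estimator that has polynomially bounded variance and is asymptotically equivalent to the usual one.

**Keywords:** causal effect; effect restoration; finite-sample bias; lower bound; tax audit.

## 1. Introduction

The effect of an audit on later tax reports is confounded by the true turnover, which is not observed. It must also be estimated on taxpayers selected by a cut-off rule. Adamo [1] treated both difficulties by extending the effect restoration method of Kuroki and Pearl [2]. Let $X$ be the audit result, $Y$ the change in declared turnover, $S$ the selection variable, and $W,Z$ two proxies of the true turnover. Theorem S-KP of [1] expresses the causal effect through partial covariances:

$$\tau=\frac{\sigma_{XY.S}\,\sigma_{WZ.XS}-\sigma_{YZ.XS}\,\sigma_{WX.S}}{\sigma_{XX.S}\,\sigma_{WZ.XS}}. \tag{1}$$

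The sample version of (1) is asymptotically unbiased in the sense of its limit distribution. Its denominator has positive density at zero, however, and it has no mean at any sample size. Bias matters in this application because [1] works separately in each sector and region, and averaging over strata reduces variance but need not reduce bias.

We ask how far asymptotic unbiasedness can be improved. The answer is an exact exponential rate for the bias of estimators with subexponential variance.

Section 2 reviews earlier results, sets out the model and computes the bias of a family of estimators. Section 3 solves an extremal problem in the complex plane, and derives from it both the lower bound and a matching estimator. Section 4 gives numerical values and the limits of the results.

## 2. Materials and Methods

### 2.1 Previous works

Formula (1) is an instrumental variable (IV) formula, with $Z$ as the instrument for $W$. The closest results therefore come from the IV literature.

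Two-stage least squares (2SLS) has no mean with one instrument and no variance with two [3]. Fuller's modification [4] has finite moments and bias $O(n^{-2})$. With exactly two instruments, Richardson's formula [5] makes the bias of 2SLS exponentially small. In our model its exponent is $-\frac12\log(1-\rho^2)$, where $\rho$ is the partial multiple correlation between $W$ and the instruments.

Hirano and Porter [6] showed that no unbiased IV estimator exists when the first stage is unrestricted. Andrews and Armstrong [7], building on [8], found one when the first-stage sign and the reduced-form covariance are known. With one instrument, it has no finite moment of order above one. Related constructions for one-parameter exponential families appear in [9]. General results on the variance cost of bias reduction are given in [10, 11, 12], and a numerical approach in [13]. To our knowledge, the optimal bias exponent for (1) has not been published.

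Several of our tools are borrowed. The orthogonalization in Lemma 1 is analogous to that of [7], and its mixture representation goes back to Fisher [14]. Analyticity of an estimator's mean is a known route to bias bounds; see for example [15]. Lemma 2 uses the classical hodograph method for free boundaries [16]. The construction of an entire function below a subharmonic weight follows Hörmander [17] and Bombieri [18].

### 2.2 This contribution

We keep the variables of [1]. The proxy $W$ is not used by the audit rule (Group B in [1]). The vector $\mathbf Z$ contains $k\ge1$ proxies that the rule may use (Group A). The selection variable $\mathbf S$ has $d$ components. Our hypotheses are the following:

- the model is linear and Gaussian, with a scalar confounder $U$ and with $k,d$ fixed;
- selection depends only on $\mathbf S$, whose value is recorded;
- estimators use only the selected sample, as (1) does.

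For $s\geq 0$ put $H(s)=\int_0^s\arctan t\,dt=s\arctan s-\frac12\log(1+s^2)$. Given $\rho_0\in(0,1)$, define $\zeta_0$, $b>0$ and $\Lambda$ by

$$\zeta_0=\operatorname{artanh}\rho_0=\frac2\pi\int_0^b\frac{\arctan t}{t}\,dt,\qquad \Lambda=\Lambda(\rho_0)=H(b). \tag{2}$$

Under these hypotheses we prove that:

- no estimator with locally subexponential variance has a bias exponent above $\Lambda$ on $\{\rho\ge\rho_0\}$ (Theorem 1);
- this exponent is attained for every $k$, without changing the limit distribution of 2SLS (Theorem 2);
- $\Lambda$ exceeds $-\frac12\log(1-\rho_0^2)$ by a factor that is at least $\pi^2/4$ and is unbounded as $\rho_0\to1$ (Proposition 1).

### 2.3 Mathematical and probabilistic tools

Let $(U,\mathbf Z,X,\mathbf S)$ be a nonsingular Gaussian vector, with $U$ not affected by $X$. Up to intercepts, let

$$W=\alpha U+\Xi_W,\qquad Y=\tau X+\gamma U+\Xi_Y,\qquad\alpha\ne0 .$$

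The disturbances are nondegenerate Gaussian variables, independent of each other and of $(U,\mathbf Z,X,\mathbf S)$. We observe $n$ independent copies of $(Y,W,\mathbf Z,X,\mathbf S)$ conditioned on $\mathbf S\in\mathcal S$. Here $\mathcal S$ is a fixed Borel set of positive measure, such as a cut-off region.

Let $\Sigma$ be the covariance of $(Y,W,\mathbf Z)$ given $(X,\mathbf S)$, and define $\rho\ge0$ by

$$\rho^2=\Sigma_{WZ}\Sigma_{ZZ}^{-1}\Sigma_{ZW}/\Sigma_{WW}.$$

We write $\mathcal M$ for the class of these models with $\rho>0$. The subclass $\mathcal M^+$ consists of those in which every entry of $\Sigma_{ZW}$ is positive and the only possible arcs are

$$U\to Z_1,X,W,Y;\qquad Z_1\to X,Z_2,\dots,Z_k;\qquad X\to \mathbf S,Y.$$

This graph meets the separation conditions of Theorem S-KP.

Let $\beta_Y,\beta_W$ be the coefficients of $X$ in the regressions of $Y,W$ on $(X,\mathbf S)$. Let $(a,\mathbf c)$ be the coefficients of $(W,\mathbf Z)$ in the regression of $Y$ on all the other observed variables. Put $\kappa=\gamma/\alpha$ and $\theta=\Sigma_{ZZ}^{-1}\Sigma_{ZW}$. Since $Y-\tau X-\kappa W$ is independent of $(\mathbf Z,X,\mathbf S)$,

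$$\tau=\beta_Y-\kappa\beta_W,\qquad \mathbf c=(\kappa-a)\theta. \tag{3}$$

Hats on regression coefficients denote least squares estimates, with an intercept. Let $A$ be the matrix of residual cross-products of $(Y,W,\mathbf Z)$ after regression on $(X,\mathbf S)$. Selection does not change the law given $(X,\mathbf S)$. Hence $A$ is Wishart with scale $\Sigma$ and $N=n-d-2$ degrees of freedom, and is independent of $(\hat\beta_Y,\hat\beta_W)$ and of the regressors.

Let $R^2$ be the sample version of $\rho^2$. For a function $g$ on $(0,1)$, define

$$\hat\kappa_g=\hat a+g(R^2)\,\frac{\hat{\mathbf c}^{\mathsf T}A_{ZW}}{A_{WW}},\qquad \hat\tau_g=\hat\beta_Y-\hat\kappa_g\hat\beta_W. \tag{4}$$

The choice $g(t)=1/t$ gives $\hat\tau_{\rm 2SLS}$, which for $k=1$ is the sample version of (1).

Write $(x)_j$ for the rising factorial and $\mathrm E_j$ for expectation under $\mathrm{Beta}(\frac k2+j,\frac{N-k}2)$. Put

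$$p_j(\rho)=(1-\rho^2)^{N/2}\,\frac{(N/2)_j\,\rho^{2j}}{j!}.$$

A *compact part* of a class of models consists of its members whose population covariance of $(Y,W,\mathbf Z,X,\mathbf S)$ lies in a given compact set of positive definite matrices. A compact part may contain models with arbitrarily small $\rho$.

**Lemma 1 (exact bias).** *Let $N$ be large and $|g(t)|\le G(1-t)^{-1/2}$, with $G\ge1$. Then $\mathrm E\hat\tau_g^2=O(G^2)$ on each compact part of $\mathcal M$, uniformly in $N$, and*

$$\mathrm E\hat\tau_g-\tau=\beta_W(\kappa-a)\sum_{j\ge0}p_j(\rho)\Big(1-\frac{2j}{N+2j-2}\,\mathrm E_jg\Big). \tag{5}$$

**Proof.** Each of $|\hat a|$, $|\hat{\mathbf c}|$, $|A_{ZW}|/A_{WW}$ and $(1-R^2)^{-1}$ is at most $\|A\|\|A^{-1}\|$. Every fixed moment of this condition number is bounded for large $N$. The residual sum of squares of $X$ on $\mathbf S$ is $\sigma_{XX.S}\chi^2_{N+1}$, so $\hat\beta_Y$ and $\hat\beta_W$ have bounded second moments. This proves the first claim.

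Given the $(W,\mathbf Z)$ block of $A$, the mean of $(\hat a,\hat{\mathbf c})$ is $(a,\mathbf c)$. By (3),

$$\mathrm E\hat\kappa_g=a+(\kappa-a)\,\mathrm E\big[g(R^2)\,\theta^{\mathsf T}A_{ZW}/A_{WW}\big].$$

Let $\sigma^2=\Sigma_{WW}(1-\rho^2)$. Given $A_{ZZ}$, the vector $\xi=A_{ZZ}^{-1/2}A_{ZW}/\sigma$ is $\mathrm N(\mu,I_k)$ with $\mu=A_{ZZ}^{1/2}\theta/\sigma$. For an independent $V\sim\chi^2_{N-k}$,

$$R^2=\frac{|\xi|^2}{|\xi|^2+V},\qquad \frac{\theta^{\mathsf T}A_{ZW}}{A_{WW}}=\frac{\mu\cdot\xi}{|\xi|^2+V}.$$

The noncentral chi-square law is a Poisson mixture:

$$e^{|\mu|^2/2}\,\mathrm E\psi(|\xi|^2)=\sum_j\frac{(|\mu|^2/2)^j}{j!}\,\mathrm E\psi(\chi^2_{k+2j}).$$

Applying $\mu\cdot\nabla_\mu$ inserts the factor $\mu\cdot\xi$ in the expectation on the left, and the factor $2j$ on the right. In the $j$-th term, $R^2$ has the Beta law above. It is independent of $|\xi|^2+V\sim\chi^2_{N+2j}$, whose reciprocal has mean $1/(N+2j-2)$. Finally $|\mu|^2\sim\rho^2(1-\rho^2)^{-1}\chi^2_N$, so the Poisson weights average to $p_j(\rho)$. ♦

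We also need the one-variable case of [17, Theorem 4.4.2].

**Hörmander's theorem.** *If $\phi$ is subharmonic on $\mathbb C$ and $\int|\psi|^2e^{-\phi}<\infty$, then $\bar\partial v=\psi$ has a solution with*

$$\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\psi|^2e^{-\phi}.$$

## 3. Results

### 3.1 The bias exponent and an extremal function

**Definition 1 (stability and bias exponent).** A sequence of estimators $T_n$ is *stable* on a class of models if, on each compact part,

$$\limsup_n\frac1n\log\sup\operatorname{Var}T_n\le0 .$$

It has *bias exponent at least $\lambda$ on $J\subset(0,1)$* if, on each compact part,

$$\limsup_n\frac1n\log\sup_{\rho\in J}|\mathrm ET_n-\tau|\le-\lambda .$$

The idea behind both theorems is to regard the bias as a holomorphic function of $z=x+iy=\operatorname{artanh}\rho$. The bias has a pole at $0$, while stability limits its growth off the real axis to about $e^{nQ(y)}$, where

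$$Q(y)=-\log\cos y,\qquad |y|<\pi/2 .$$

We therefore look for a subharmonic function below $Q$ that vanishes at $0$ and is as negative as possible on $[\zeta_0,\infty)$. Put $y_b=\arctan b$ and, for $\operatorname{Re}\omega>0$,

$$\Psi(\omega)=\frac2\pi\int_0^b\frac{\arctan t}{t}\,\frac{\omega^2}{\omega^2+t^2}\,dt=\zeta_0-\frac1\pi\int_{-b}^b\frac{\arctan t}{t+i\omega}\,dt. \tag{6}$$

**Lemma 2 (extremal function).** *There is an even continuous function $\ell\ge0$ on $(-y_b,y_b)$, with $\ell(y)=O(y^2)$ at $0$, such that $\Psi$ maps the right half-plane conformally onto*

$$\Omega=\{x+iy:\ |y|<y_b,\ x>\ell(y)\}\setminus[\zeta_0,\infty).$$

*There is also a subharmonic function $u$ on $\mathbb C$, even in $x$ and in $y$, such that:*

*a) $u$ is harmonic in $\Omega$ and equals $Q(y)$ on the curve $x=\ell(y)$, so that $u(0)=0$;*

*b) $u(x)=-\Lambda$ for real $x$ with $|x|\ge\zeta_0$;*

*c) $u\ge-\Lambda$ everywhere, and $u\le Q(y)$ for $|y|<\pi/2$;*

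*d) $|u(z)-u(z')|\le C|z-z'|^{1/2}$ whenever $|z-z'|\le1$.*

**Proof.** By (6), $\Psi$ is a Cauchy integral with a smooth density on $[-b,b]$. It extends continuously to the closed half-plane except at $\pm ib$, where its real part tends to $+\infty$. Also $\Psi(\infty)=\zeta_0$. We follow its values around the boundary of the first quadrant.

On the positive real axis, $\Psi$ increases from $0$ to $\zeta_0$. For $\omega=is$ with $s>b$, it is real and decreases from $+\infty$ to $\zeta_0$.

For $0<s<b$, Plemelj's formula gives $\operatorname{Im}\Psi(is)=\arctan s$. Let $\vartheta(t)=t^{-1}\arctan t$ for $t<b$, and $\vartheta(t)=0$ otherwise. Since the principal value of $\int_0^\infty(s^2-t^2)^{-1}dt$ is zero,

$$\operatorname{Re}\Psi(is)=\frac{2s^2}\pi\int_0^\infty\frac{\vartheta(t)-\vartheta(s)}{s^2-t^2}\,dt=:\ell(\pm\arctan s).$$

The integral is positive because $\vartheta$ decreases. It is smooth in $s\in[0,b)$ because $\vartheta$ is a smooth function of $t^2$ up to $t=b$. It diverges as $s\to b$.

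Thus, in the Riemann sphere, the boundary of the quadrant is mapped bijectively onto the boundary of $\Omega^+=\Omega\cap\{y>0\}$. In the quadrant $\operatorname{Im}\Psi>0$. The argument principle, applied to $1/(\Psi+i)$, shows that $\Psi$ maps the quadrant conformally onto $\Omega^+$ and is a homeomorphism of the closures. Reflection gives the first assertion.

Let $\omega(z)$ be the inverse map, and define on $\Omega$

$$u(z)=-\operatorname{Re}\int_0^z\omega(z')\,dz',\qquad\text{so that}\qquad \nabla u=(-\operatorname{Re}\omega,\ \operatorname{Im}\omega).$$

By (6), $\zeta_0-\Psi(\omega)$ is asymptotic to a positive multiple of $\omega^{-2}$ at infinity. Hence

$$|\nabla u|\le C\big(1+|z-\zeta_0|^{-1/2}\big)\quad\text{in }\Omega. \tag{7}$$

On the curve $x=\ell(y)$ we have $\nabla u=(0,\tan y)$, which gives a).

On the slit $[\zeta_0,\infty)$ we have $u_x=0$, so $u$ equals a constant $u_*$ there. To find it, integrate $u_y$ upward from a point $x$ of the slit to the first point of the curve. As $x\to\infty$, the height of that point tends to $y_b$, and $\omega\to ib$ uniformly on the segment. Therefore $Q(y_b)-u_*=by_b$, that is, $u_*=-H(b)=-\Lambda$.

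Extend $u$ by symmetry to the closure of $-\Omega$. At all remaining points put $u=Q(y)$ if $|y|\le y_b$, and $u=b|y|-\Lambda$ otherwise. The second expression continues $Q$ by its tangent lines. Now b) holds, and d) follows from (7).

Since $u_x<0$ in $\Omega$, we have $u\le Q$, and $u\ge-\Lambda$ on the real axis. Since $u_y\ge0$ for $y>0$, c) follows.

Off the two slits, $u$ is $C^1$, and on each side of the smooth curves $x=\pm\ell(y)$ it is harmonic or convex. By Green's formula it is subharmonic there. Points of the slits are global minima, so the sub-mean inequality holds at them too. ♦

### 3.2 The lower bound

**Theorem 1.** *Let $T_n$ be stable on $\mathcal M^+$, with bias exponent at least $\Lambda(\rho_0)$ on $[\rho_0,1)$ in that class. Then there is no $\eta>0$ and no nondegenerate interval $J\subset[\rho_0,1)$ on which its bias exponent is at least $\Lambda(\rho_0)+\eta$. In particular, no stable sequence has a bias exponent larger than $\Lambda(\rho_0)$ on $[\rho_0,1)$.*

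**Proof.** Suppose that such $\eta$ and $J$ exist. Choose a nondegenerate compact interval $I\subset(\zeta_0,\infty)$ with $\tanh I\subset J$.

*Step 1: a family of models.* Put

$$K(x)=\begin{pmatrix}\cosh x&-\sinh x\\-\sinh x&\cosh x\end{pmatrix}.$$

For $x\ge0$ and $v>0$, define a law $P_{x,v}$ as follows. The pair $(W-X,Z_1)$ is centred Gaussian with precision $vK(x)$. Independently of it, the variables $X$, $S_i-X$, $Y-Z_1$ and $Z_j-Z_1$ $(j\ge2)$ are independent standard normals.

For $x>0$, this law is a limit of laws from $\mathcal M^+$. Keep $(\mathbf Z,X,\mathbf S)$, take an independent standard normal $\xi$ and a small $\varepsilon>0$, and set

$$U=Z_1+X\coth x+\varepsilon\xi,\qquad W=U\tanh x+\Xi_W,\qquad Y=-X\coth x+U+\Xi_Y,$$

with $\operatorname{Var}\Xi_W=(v\cosh x)^{-1}-\varepsilon^2\tanh^2x$ and $\operatorname{Var}\Xi_Y=1$. Factoring the law of $(U,Z_1,X)$ in this order gives a model in $\mathcal M^+$. It has $\rho=\tanh x$ and $\tau=-\coth x$. As $\varepsilon\to0$, the density of its selected sample converges, pointwise and in $L^1$, to the corresponding density $L_{x,v}$ under $P_{x,v}$.

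Write the variance as $\frac12\mathrm E(T_n-T_n')^2$, with $T_n'$ an independent copy. Fatou's lemma gives $\operatorname{Var}_{x,v}T_n\le e^{o(n)}$ uniformly on compact subsets of $\{x\ge0,\ v>0\}$.

For $x\ge\zeta_0$ and each large $n$, the approximating models give $T_n$ bounded means and variances. Their means therefore converge, and the assumed bias bounds pass to $P_{x,1}$, with $\tau=-\coth x$.

We also need second moments. Samples from parameters at distance $O(n^{-1/2})$ have bounded $\chi^2$ divergence. By the Cauchy–Schwarz inequality, the means of $T_n$ under them differ by at most $e^{o(n)}$. Any point of a compact set is joined to $(\zeta_0,1)$ by $O(\sqrt n)$ such steps. Hence $\mathrm E_{x,v}T_n^2\le e^{o(n)}$ locally uniformly.

*Step 2: complex parameters.* Let $L_z$ be obtained from $L_{x,1}$ by replacing $K(x)$ with $K(z)$ in the exponent. The normalizing constant does not depend on $x$, because $\det K=1$. Define

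$$G_n(z)=1+\tanh z\int T_nL_z,\qquad u_n=\frac1n\log|G_n| .$$

On a compact subset of the strip $|y|<\pi/2$, the function $|L_z|$ is dominated by a multiple of $L_{0,v}$ for some small $v$. So for large $n$, $G_n$ is holomorphic and $u_n$ is subharmonic near that subset. Moreover $u_n(0)=0$.

For real $x>0$, $G_n(x)$ is $\tanh x$ times the bias. Hence, locally uniformly,

$$u_n\le-\Lambda+o(1)\ \text{ on }[\zeta_0,\infty),\qquad u_n\le-\Lambda-\eta+o(1)\ \text{ on }I. \tag{8}$$

The identity $\operatorname{Re}K(x+iy)=\cos y\,K(x)$ gives $|L_z|=(\cos y)^{-n}L_{x,\cos y}$. Thus, locally uniformly,

$$u_n(z)\le Q(y)+o(1)\qquad(x\ge0,\ |y|<\pi/2). \tag{9}$$

Near the origin, for either sign of $x$, a Gaussian integral gives

$$\int\frac{|L_z|^2}{L_{0,1}}=\det\big(2\operatorname{Re}K(z)-I_2\big)^{-n/2}=\big(1-2|z|^2+O(|z|^4)\big)^{-n/2}.$$

By the Cauchy–Schwarz inequality, uniformly on a small disc about $0$,

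$$u_n(z)\le|z|^2+o(1). \tag{10}$$

*Step 3: comparison with $u$.* Under $\Psi$, the two sides of $I$ correspond to intervals $\pm i[s_1,s_2]$ with $s_1>b$. Their harmonic measure is

$$h(z)=\frac1\pi\int_{s_1\le|s|\le s_2}\frac{\operatorname{Re}\omega(z)}{|\omega(z)-is|^2}\,ds .$$

This function is harmonic in $\Omega$, lies in $(0,1)$, and tends to $0$ at boundary points outside $I$.

Let $C_0=(Q(y_b)+\Lambda+\eta)/\cos y_b$. For large $x_1$, consider on $\Omega\cap\{x<x_1\}$ the subharmonic function

$$u_n-u+\eta h-C_0e^{x-x_1}\cos y .$$

Its boundary values are at most $o(1)$. On the curve $x=\ell(y)$ this follows from (9) and a). On the slit it follows from (8) and b). On the line $x=x_1$ it follows from (9) and c). Apply the maximum principle, let $n\to\infty$, and then let $x_1\to\infty$. We obtain

$$\limsup_nu_n\le u-\eta h\le Q(y)-\eta h\quad\text{in }\Omega. \tag{11}$$

*Step 4: the contradiction.* Since $\arctan t\le t$, (6) gives $\Psi(\omega)\le\omega$ for $\omega>0$. Hence $h(r)\ge c_1r$ for small real $r>0$, with $c_1>0$.

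Since $\ell(y)=O(y^2)$, the disc of centre $r$ and radius $r/2$ lies in $\Omega$. Harnack's inequality gives $h\ge c_1r/3$ on the arc $|z|=r$, $|\arg z|\le1/4$.

Use (11) on this arc and (10) on the rest of the circle. The sub-mean inequality and the reverse Fatou lemma give

$$0\le\limsup_n\frac1{2\pi}\int_0^{2\pi}u_n(re^{it})\,dt\le r^2-\frac{c_1\eta}{12\pi}\,r .$$

This is false for small $r$. ♦

### 3.3 An estimator attaining the bound

**Theorem 2.** *Fix $\rho_0$, $k$ and $d$. There are a constant $C$ and, for all large $n$, functions $g=g_n$ for which the estimator (4) has the following properties.*

*1) For every model in $\mathcal M$ with $\rho\ge\rho_0$,*

$$|\mathrm E\hat\tau_g-\tau|\le|\beta_W(\kappa-a)|\,e^{-n\Lambda(\rho_0)+C\sqrt n}.$$

*2) On each compact part of $\mathcal M$, $\mathrm E\hat\tau_g^2=O(n^C)$.*

*3) At every model in $\mathcal M$, $\hat\tau_g-\hat\tau_{\rm 2SLS}=O_p(1/n)$.*

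*In particular, the sequence is stable on $\mathcal M$ and has bias exponent at least $\Lambda(\rho_0)$ on $[\rho_0,1)$.*

**Proof.** We first build the desired bias function $F$, and then solve (5) for $g$. Constants $C$ depend only on $\rho_0,k,d$. Until the end of Step 3, let $k=2m+1$ be odd.

*Step 1: the bias function.* Put $N'=N-\sqrt N-k-6$ and $\delta=N^{-2}$. By d), $N'u$ varies by $O(1)$ on every disc of radius $2\delta$.

Choose a smooth cut-off $\chi$ with values in $[0,1]$, equal to $1$ for $|z|\le\delta/2$, supported in $|z|\le\delta$, and with $|\bar\partial\chi|\le C/\delta$. Hörmander's theorem gives a solution of $\bar\partial v=z^{-1}\bar\partial\chi$ with

$$\int|v|^2e^{-2N'u}(1+|z|^2)^{-2}\le C\delta^{-2}.$$

Then $f=\chi-zv$ is entire and $f(0)=1$. The sub-mean inequality for $|f|^2$ on discs of radius $\delta$ gives

$$|f(z)|\le CN^4(1+|z|)^3e^{N'u(z)}.$$

By averaging over the symmetries of $u$, we may take $f$ even and real on the real axis. Put $F(z)=f(z)e^{-\sqrt Nz^2/2}$. Properties b) and c), with $y^2/2\le Q(y)$, give

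$$F(0)=1,\qquad |F(x)|\le e^{-n\Lambda+C\sqrt n}\quad(x\ge\zeta_0), \tag{12}$$

$$|F(x+iy)|\le CN^4(1+|x|)^3e^{-\sqrt Nx^2/2}(\cos y)^{-(N-k-6)}\quad(|y|<\pi/2). \tag{13}$$

*Step 2: deconvolution.* Let $\widehat F(t)=\int F(x)e^{-itx}dx$, where $t=t_1+it_2$ and $|t_2|\le N^{1/4}$. Move the line of integration to $y=-\arctan(t_1/N)$. By (13),

$$|\widehat F(t)|\le CN^4e^{-NH(|t_1|/N)}(1+t_1^2/N^2)^{-(k+6)/2}.$$

The probability density $q(x)=(\cosh x)^{-N}/\mathrm B(\frac N2,\frac12)$ has Fourier transform

$$\frac{\Gamma(\frac{N+it}2)\Gamma(\frac{N-it}2)}{\Gamma(\frac N2)^2}=\frac1{\Pi(t)},\qquad \Pi(t)=\prod_{j\ge0}\Big(1+\frac{t^2}{(N+2j)^2}\Big).$$

We have $|\Pi(t)|\le\Pi(t_1)\Pi(t_2)\le C\,\Pi(t_1)$. Comparison of a sum with an integral gives

$$\log\Pi(t_1)-\log\Big(1+\frac{t_1^2}{N^2}\Big)\le\frac12\int_N^\infty\log\Big(1+\frac{t_1^2}{s^2}\Big)ds=NH(|t_1|/N).$$

The exponential factors therefore cancel:

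$$|\widehat F(t)\Pi(t)|\le CN^4(1+t_1^2/N^2)^{-(k+4)/2}.$$

Let $\Phi$ be the inverse Fourier transform of $\widehat F\,\Pi$. It is real and even, and $F=\Phi*q$. Moving the inversion integral to $t_2=\pm N^{1/4}$ gives

$$|\Phi^{(l)}(x)|\le N^Ce^{-N^{1/4}|x|},\qquad 0\le l\le k+1. \tag{14}$$

*Step 3: passing to the law of $R^2$.* On $(-1,1)$ put

$$\nu(r)=\Phi(\operatorname{artanh}r)\,(1-r^2)^{N/2-1}/\mathrm B(\tfrac N2,\tfrac12).$$

Substitute $r=\tanh s$ in $F(x)=\int\Phi(s)q(s-x)\,ds$ and expand in powers of $\rho=\tanh x$. Since $\nu$ is even,

$$F(\operatorname{artanh}\rho)=(1-\rho^2)^{N/2}\int_{-1}^1\frac{\nu(r)\,dr}{(1-\rho r)^N}=\sum_jp_j(\rho)f_j, \tag{15}$$

where

$$f_j=\frac{(\frac{N+1}2)_j}{(\frac12)_j}\int_{-1}^1\nu(r)\,r^{2j}\,dr,\qquad f_0=1 .$$

We claim that there is a function $\varphi$ on $(0,1)$ with

$$\mathrm E_j\varphi=f_j\quad(j\ge0),\qquad |\varphi(t)|\le N^Ce^{-N^{1/4}\sqrt t}\,(1-t)^{-1/2}. \tag{16}$$

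Let $D=-r^{-1}d/dr$, and let $B>0$ be a random variable with $B^2\sim\mathrm{Beta}(\frac{N+1}2,\frac12)$. Define

$$\nu_1=\frac{(N-k)D^m\nu+r^2D^{m+1}\nu}{N\,(2m-1)!!},\qquad \nu_2(r)=\mathrm E\big[B^{-k}\nu_1(r/B)\big],$$

with $\nu_1=0$ outside $(-1,1)$. For $l\le m+1$ we have

$$|D^l\nu(r)|\le N^Ce^{-N^{1/4}|r|}(1-r^2)^{N/2-1-l}.$$

For $|r|\ge1/N$ this follows from (14) by direct differentiation. For $|r|<1/N$ it follows from (14) by iterating $D\psi(r)=-\int_0^1\psi''(sr)\,ds$, which holds for even $\psi$. The majorant decreases in $|r|$, and $\mathrm EB^{-k}\le C$. So the bound with $l=m+1$ also holds for $\nu_1$ and $\nu_2$.

Integration by parts, with $\mathrm EB^{2j}=(\frac{N+1}2)_j/(\frac{N+2}2)_j$, gives

$$\int\nu_2\,r^{2m+2j}dr=\mathrm EB^{2j}\cdot\frac{N+2j}N\cdot\frac{(\frac k2)_j}{(\frac12)_j}\int\nu\,r^{2j}dr=\frac{(\frac k2)_j}{(\frac N2)_j}\,f_j .$$

Let $w$ be the $\mathrm{Beta}(\frac k2,\frac{N-k}2)$ density, so that

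$$\mathrm E_j\varphi=\frac{(\frac N2)_j}{(\frac k2)_j}\int_0^1\varphi(t)\,w(t)\,t^j\,dt.$$

Then (16) holds for

$$\varphi(r^2)=\mathrm B\big(\tfrac k2,\tfrac{N-k}2\big)\,\nu_2(r)\,(1-r^2)^{1-(N-k)/2}.$$

If $k$ is even, construct $F$ and a function $\tilde\varphi$ as above with $k+1$ in place of $k$. Put $\varphi(t)=\mathrm E\tilde\varphi(t+(1-t)V)$, where $V\sim\mathrm{Beta}(\frac12,\frac{N-k-1}2)$. The map $t\mapsto t+(1-t)V$ carries $\mathrm{Beta}(\frac k2+j,\frac{N-k}2)$ to $\mathrm{Beta}(\frac{k+1}2+j,\frac{N-k-1}2)$. It increases $t$, and $\mathrm E(1-V)^{-1/2}\le C$. So (12), (15) and (16) hold for every $k$.

*Step 4: the estimator.* Define

$$g(t)=1-\varphi(t)+\frac{N-2}{2t\,w(t)}\int_t^1(1-\varphi(s))\,w(s)\,ds. \tag{17}$$

By Fubini's theorem, for $j\ge1$,

$$\mathrm E_jg=\Big(1+\frac{N-2}{2j}\Big)(1-f_j).$$

Together with $f_0=1$, this shows that the sum in (5) equals $\sum_jp_j(\rho)f_j=F(\operatorname{artanh}\rho)$.

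For $t\ge1/N$, (16) and (17) give $|g(t)|\le N^C(1-t)^{-1/2}$. For $t<1/N$, the identity $f_0=1$ lets us replace $\int_t^1$ by $-\int_0^t$. In this range $\int_0^tw\le Ct\,w(t)$, so the same bound holds. Lemma 1 now gives 2), and with (12) it gives 1). By (3), the factor $\beta_W(\kappa-a)$ is bounded on each compact part restricted to $\rho\ge\rho_0$.

On compact subsets of $(0,1)$, the terms of (17) containing $\varphi$ are smaller than any power of $1/N$. On the same sets, integration by parts gives

$$\int_t^1w=\frac{2(1-t)w(t)}{N}\,\big(1+O(1/N)\big).$$

Hence $g(t)=1/t+O(1/N)$ there. Since $R^2\to\rho^2\in(0,1)$ in probability, 3) follows. ♦

Theorems 1 and 2 show that $\Lambda(\rho_0)$ is the optimal exponent for stable estimators on $\mathcal M^+$, on $\mathcal M$, and on every class between them. Knowing the signs of the proxy correlations does not change it, and neither does the number of Group A proxies at a given $\rho_0$. Since $\Lambda$ is strictly increasing, Theorem 1 also shows that no stable sequence is optimal for two different thresholds.

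**Proposition 1.** *For every $\rho_0\in(0,1)$,*

$$\Lambda(\rho_0)\ge\frac{\pi^2}4\Big(-\frac12\log(1-\rho_0^2)\Big).$$

*Moreover, $\Lambda\sim\pi^2\rho_0^2/8$ as $\rho_0\to0$, and $\Lambda\sim\pi/\sqrt{2(1-\rho_0)}$ as $\rho_0\to1$.*

**Proof.** By (2), $d\Lambda/d\zeta_0=\pi b/2$ and $b\ge\pi\zeta_0/2$. Therefore

$$\Lambda\ge\frac{\pi^2}8\zeta_0^2\ge\frac{\pi^2}4\log\cosh\zeta_0,$$

which is the stated inequality. As $b\to0$, we have $\zeta_0\sim2b/\pi$ and $\Lambda\sim b^2/2$. As $b\to\infty$, the identity $\arctan t+\arctan(1/t)=\pi/2$ gives $\zeta_0=\log b+O(1/b)$, while $\Lambda\sim\pi b/2$. ♦

## 4. Discussion

Formula (5) can be checked against the classical result. For $k=2$ it extends by truncation to $g(t)=1/t$, and every term with $j\ge1$ vanishes. The bias of 2SLS is then $\beta_W(\kappa-a)(1-\rho^2)^{N/2}$, in agreement with [5].

The exponent $-\frac12\log(1-\rho^2)$ is the conditional mutual information between $W$ and $\mathbf Z$. It is thus the Kullback–Leibler divergence from the true law to the nearest law at which effect restoration breaks down, and one might expect it to be optimal. Table 1 shows by how much it is exceeded at the threshold. In the second row, $\rho_0=\tanh(2G/\pi)$, where $G$ is Catalan's constant, and $\Lambda=\frac\pi4-\frac12\log2$.

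**Table 1:** bias exponents on $\{\rho\ge\rho_0\}$.

| $b$ | $\rho_0$ | 2SLS with $k=2$ | Optimal $\Lambda$ | Ratio |
|---|---|---|---|---|
| 0.5 | 0.301 | 0.047 | 0.120 | 2.5 |
| 1 | 0.525 | 0.161 | 0.439 | 2.7 |
| 2 | 0.763 | 0.436 | 1.410 | 3.2 |
| 10 | 0.983 | 1.682 | 12.40 | 7.4 |

The improvement carries over to the average effect on the treated considered in [1], which is $\tau\,\mathrm E[X\mid\mathbf S\in\mathcal S]$. The mean of $\hat\tau_g$ given the sampled values of $(X,\mathbf S)$ does not depend on those values. So the bias of $\hat\tau_g\bar X$, where $\bar X$ is the sample mean, is the bias of $\hat\tau_g$ multiplied by $\mathrm E[X\mid\mathbf S\in\mathcal S]$.

The same exponent holds for the coefficient $\kappa$ in the jointly Gaussian IV model with one endogenous regressor, $k$ instruments and unknown covariance. Indeed, the analysis of $\hat\kappa_g$ uses only the relation $\mathbf c=(\kappa-a)\theta$, and the family in Theorem 1 has $\kappa=-\tau$.

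### 4.1 Concluding remarks

In the Gaussian audit model, the asymptotic unbiasedness of [1] can be strengthened to a bias of $e^{-n\Lambda(\rho_0)+O(\sqrt n)}$ on $\{\rho\ge\rho_0\}$, with the same limit distribution. No stable estimator based on the selected sample has a larger exponent.

The lower bound requires stability also where the proxies are weaker than $\rho_0$. It does not cover estimators that use proxy data on unaudited taxpayers, which [1] assumes to be available but does not use in (1). The optimal estimator is obtained through an existence theorem and its constants have not been optimized, so we make no claim about its performance in small samples. The exponents with population-level proxy data, or with an unrecorded dropout variable, remain to be determined.
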